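# Mixed Decomposition without a Master for Linear Programs: Fixed and Rotating Price Setters

Claude

*Autonomous unpublished manuscript*

## Abstract

Process models are often integrated by a simple exchange. One subdivision receives a quota for a good and reports a price, the others receive the price and report quantities, and the guidelines are averaged toward the reports. We study this exchange for block angular linear programs, with no master problem and no quadratic terms.

If the optimal basis is nondegenerate, one price setter per good can always be chosen so that every subdivision is autonomous and the suitably damped exchange converges locally. Fixed price setters can, however, be extremely slow. For every large $m$ there is a polynomially conditioned network with $m$ goods on which every autonomous fixed assignment, under any fixed order and stationary linear averaging, fails or accumulates an imbalance exceeding $\exp(m^{1/13})$ times some small disturbance.

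If the subdivisions instead set prices in turn, by a random rule based on their own optimal bases, local convergence in the nondegenerate case is polynomial in the size and conditioning. Finally, with bounded activities and artificial supply and disposal, a deterministic switching rule makes plain running averages converge globally, even for degenerate programs.

## 1. Introduction

A block angular linear program can be coordinated by prices, by quotas, or by a mixture of the two. Prices alone generally leave a subdivision with several optimal plans, most of which violate the linking constraints [5], and quantity targets were proposed early as a remedy [9]. Ahn and Rhee [2] allowed the choice between price and quota to vary with both the subdivision and the good, and argued that this restores autonomy. They closed by suggesting that the master could be removed, with the subdivisions taking over its role in turn.

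Practitioners do run such systems without a master. In the National Energy Modeling System, the component models pass prices and quantities to one another, and successive values are averaged. The theory of this practice covers special structures:

1) Ahn and Hogan [1] treat the exchange between a supply model and a demand model.
2) Kornai and Liptak [17] and Holmberg [15] average the reports of one purely price-guided side and one purely quota-guided side.
3) Murphy and Mudrageda [19] analyze the oscillations caused by LP components and justify one remedy.

Other methods without a master convert imbalances into price changes [3] or add quadratic terms; see [18] for a version with several types of agents. Our subject is the exchange itself, in which quotas are formed from reported quantities and prices from reported prices.

Consider $N\ge2$ subdivisions and $m$ goods:

$$(P)\qquad \text{minimize }\sum_j c_jx_j\quad\text{subject to }\sum_jA_jx_j=b\ \ (p),\qquad T_jx_j=t_j,\quad x_j\ge0 .$$

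The vector $z_j=A_jx_j$ is the net supply, or *trade*, of subdivision $j$. Inequality balances are included through disposal activities. For a set $S$ of goods, the mixed subproblem is

$$(MS)\qquad \text{minimize } c_jx_j-\sum_{i\notin S}p_i(A_jx_j)_i\quad\text{subject to }(A_jx_j)_i=q_i\ (i\in S),\quad T_jx_j=t_j,\quad x_j\ge0 .$$

Its *report* consists of the trade $\hat z=A_jx_j$ and a price vector $\pi$. Here $\pi_i$ is the multiplier of the quota for $i\in S$, and $\pi_i=p_i$ otherwise. Subdivision $j$ is thus the *price setter* of the goods in $S$. We call it *autonomous* if $(MS)$ has unique primal and dual solutions at the systemwide optimal guidelines. The subproblem used in [2] takes $S$ to be the outputs of $j$.

Section 2 shows that every nondegenerate program has an autonomous, locally stable assignment of price setters. Section 3 proves a superpolynomial lower bound for all such fixed assignments under stationary averaging. Limits of single-loop control in terms of relative gains are known [14], but we know of no earlier bound that is superpolynomial in the dimension and holds for all pairings. Section 4 shows that rotating the price setters removes this obstacle, and gives the global result. Section 5 contains an example.

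Norms are Euclidean or spectral, and $C$ denotes a constant that may change from line to line.

## 2. Decomposition with Fixed Price Setters

The exchange can be stated as follows.

**Algorithm A**

**Step 0** (Initialization). Choose recorded trades $z_1,\dots,z_N$, prices $p$, and relaxation factors $\Lambda=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$ with $0<\alpha_i\le1$.

**Step 1** (Turn of subdivision $j$ with set $S$). Solve $(MS)$ with the prices $p$ and the quotas $q=b-\sum_{l\ne j}z_l$.

**Step 2.** Add $\Lambda(\hat z-z_j)$ to $z_j$ and $\Lambda(\pi-p)$ to $p$. Return to Step 1.

A *fixed assignment* is a partition $S_1,\dots,S_N$ of the goods, with $j$ always using $S_j$. An *order* divides the subdivisions into groups that move successively, the members of a group moving simultaneously. One pass through the groups is a *sweep*. The Jacobi and Gauss–Seidel schemes are the extreme cases.

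Assume in this section that $(P)$ is *nondegenerate*: it has an optimal basis with positive basic variables and positive nonbasic reduced costs. Stars denote optimal values. Let $B_j$ be the basic activities of $j$, and put

$$V_j=\{A_j\xi:\ T_j\xi=0,\ \xi\text{ supported on }B_j\}.$$

Since the basis matrix is nonsingular, $\xi\mapsto A_j\xi$ is injective on these $\xi$, and

$$\mathbb R^m=V_1\oplus\dots\oplus V_N. \tag{1}$$

Call $S$ *admissible* for $j$ if restriction to the coordinates in $S$ is a bijection from $V_j$ to $\mathbb R^S$. In that case let $\Pi r=\Pi_{j,S}\,r$ be the vector of $V_j$ that agrees with $r$ on $S$.

**Lemma 1.** Subdivision $j$ is autonomous if and only if $S$ is admissible. In that case, for guidelines near the optimum, its report is unique and

$$\hat z-z_j^*=\Pi(q-z_j^*),\qquad \pi-p^*=(I-\Pi^T)(p-p^*).$$

**Proof.** The optimum of $(P)$ gives a strictly complementary optimal pair for $(MS)$. The primal and dual solutions are therefore both unique exactly when the columns $B_j$ form a basis of $(MS)$. Since $T_j$ has full row rank on $B_j$, this means that $S$ is admissible.

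Such a basis stays optimal under small changes of the guidelines. Then $\hat z-z_j^*$ lies in $V_j$ and agrees with $q-z_j^*$ on $S$. Also $\pi-p^*$ is orthogonal to $V_j$ and agrees with $p-p^*$ off $S$. These conditions give the two formulas. ///

For an admissible assignment write $\Pi_j=\Pi_{j,S_j}$ and $G=\sum_j\Pi_j$. The rule in the next proof gives each good to a subdivision whose net supply of it rises with demand. When all $V_j$ are lines, the shares $s_j$ used there are Bristol's relative gains [8].

**Lemma 2.** For every decomposition (1), there is an admissible assignment for which all leading principal minors of $G$ are positive.

**Proof.** We use induction on $m$, the case $m=0$ being empty. Write the last unit vector as $e_m=\sum_jv_j$ with $v_j\in V_j$, and let $s_j=(v_j)_m$. Since $\sum_js_j=1$, some $s_o$ is positive.

Replace $V_o$ by its hyperplane $\{v\in V_o:v_m=0\}$. Then delete coordinate $m$ in all the spaces, obtaining $V_1',\dots,V_N'$. Suppose vectors $w_j\in V_j$ with $(w_o)_m=0$ have a sum that vanishes after the deletion. The sum is $te_m$ for some $t$, so $w_j=tv_j$. Thus $ts_o=0$, and all $w_j$ vanish. Counting dimensions gives $\mathbb R^{m-1}=\bigoplus_jV_j'$.

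Take the assignment for the $V_j'$ given by induction, with matrix $G'$, and add good $m$ to $S_o$. The result is admissible. For $i\in S_j$, column $i$ of $G$ is the vector of $V_j$ equal to 1 at $i$ and to 0 elsewhere on $S_j$. Hence $G'$ is the leading block of $G$.

By (1), $G$ is nonsingular. If $Gu=e_m$, then $\Pi_ju=v_j$ for all $j$, so $u_m=s_o$. Cramer's rule gives $\det G'/\det G=s_o>0$. ///

**Theorem 1.** Let $(P)$ be nondegenerate. There are a fixed assignment and relaxation factors such that every subdivision is autonomous and Algorithm A, in any order, converges linearly to the optimum from every sufficiently close start.

**Proof.** Take the assignment of Lemma 2. We use the theorem of Fisher and Fuller [12], in the form given in [4]: if a real matrix $G$ has positive leading principal minors, then $DG$ has positive eigenvalues for some positive diagonal $D$. Put $\Lambda=\varepsilon D$.

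Write $y_j=z_j-z_j^*$ and $\delta=p-p^*$. For $i\in S_j$, the quota error is $u_i=-\sum_{l\ne j}(y_l)_i$. By Lemma 1, a sweep near the optimum is a linear map $I-\varepsilon\mathcal G+O(\varepsilon^2)$, where

$$\mathcal G:\quad y_j\mapsto D(y_j-\Pi_ju),\qquad \delta\mapsto DG^T\delta .$$

Since $(\Pi_ju)_i=u_i$ for $i\in S_j$, the induced map on $u$ is $DG$. On the invariant subspace $u=0$, each $y_j$ is multiplied by $D$. Finally, $DG^T$ has the same eigenvalues as $DG$.

All eigenvalues of $\mathcal G$ are therefore positive. For small $\varepsilon$, the sweep has spectral radius below one in each of the finitely many orders. ///

The assignment is found from the optimal basis by solving $m$ linear systems. Once it and the factors are in place, the subdivisions follow small changes of $b$ and $c$ without a center.

## 3. A Lower Bound for Fixed Price Setters

The factors in Theorem 1 may be very small. We now show that no better choice of assignment, order or stationary averaging can make the exchange fast in general.

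Allow each recorded trade in good $i$ to be $\sum_{s\ge0}h_{is}\hat z_i(t-s)$, where $\hat z(t)$ is that subdivision's report in sweep $t$. The real weights need only satisfy

$$\sum_sh_{is}=1,\qquad \sum_s|h_{is}|\le\Gamma:=\exp(m^{1/13}). \tag{2}$$

Algorithm A has $h_{is}=\alpha_i(1-\alpha_i)^s$. Negative weights allow extrapolation and momentum.

Suppose the system rests at its optimum until sweep 0, when $b$ changes permanently to $b+\Delta$. The *accumulated imbalance* is

$$\sum_{t\ge0}\Big\|\sum_j\hat z_j(t)-b-\Delta\Big\| .$$

Our network has $N=m$ and is built from a square matrix $M$. Subdivision $j$ has one costless activity $0\le x_j\le2$, whose trade is $x_j$ times column $j$ of $M$. We take $b=M\mathbf 1$. If $M$ is nonsingular and has no zero entry, the program is nondegenerate. The autonomous assignments are then exactly the *pairings*, which give one good to each subdivision.

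Given a pairing and an order, number the subdivisions consistently with the order, and number the goods so that $j$ sets price $j$. Put $k_{jl}=0$ if $l=j$ or $l$ moves strictly before $j$, and $k_{jl}=1$ otherwise. For complex $\zeta,a_j,d_j$ define

$$M(\zeta)=(\zeta^{k_{jl}}M_{jl}),\qquad Y=\operatorname{diag}(a)M(\zeta)+\operatorname{diag}(d).$$

For $J\subseteq\{1,\dots,m\}$ and $n=m-|J|$, let $\beta_J$ be the average of $|\zeta|^{2\sum_jk_{j\sigma(j)}}$ over the permutations $\sigma$ of the complement of $J$. Set

$$g_J=\prod_{j\in J}d_j\prod_{j\notin J}a_j,\qquad W_J=|g_J|^2\beta_J\frac{n!}{m^n},\qquad \Phi=\sum_JW_J .$$

If $M$ has independent $N(0,1/m)$ entries and the other data are fixed, then $\Phi=E|\det Y|^2$, because distinct monomials in the determinant are orthogonal.

**Lemma 3.** For every large $m$ there is a real matrix $M$ with $\|M\|\le3$, $\|M^{-1}\|\le m^2$ and all $|M_{ij}|\ge m^{-3}$ that has the following property. For every pairing and order, every $\frac12\le|\zeta|\le1$, and all $a,d$ with $|a_j|^2+|d_j|^2=1$ and $Y$ nonsingular,

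$$\big|\log|\det Y|-\tfrac12\log\Phi\big|\le Cm^{3/4}(\log m)\big(1+\log_+\|Y^{-1}\|\big),$$

where $C$ is absolute.

The proof is in the Appendix.

**Theorem 2.** For every sufficiently large $m$, the network built from this $M$ has the following property. For every autonomous fixed assignment, every order, and all weights satisfying (2), there are arbitrarily small disturbances $\Delta$ for which the exchange either meets an infeasible quota or accumulates an imbalance greater than $\exp(m^{1/13})\|\Delta\|$.

**Proof.** Suppose not. We show that the mean size of $J$ under the weights $W_J$ must fall from nearly $m$ to nearly 0 as $\zeta$ approaches 1, and that it cannot fall quickly enough.

*1) The determinant has no zeros.* Let $x(t)$ be the deviation of the activities from $\mathbf 1$, so that $x(t)=0$ for $t<0$. The quotas force

$$M_{jj}x_j(t)+\sum_{l\ne j}M_{jl}\sum_sh_{js}x_l(t-s-k_{jl})=\Delta_j\qquad(t\ge0). \tag{3}$$

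By linearity, $\sum_t\|Mx(t)-\Delta\|\le\Gamma\|\Delta\|$ for every real $\Delta$. The matrix function defined by

$$\mathcal E(\zeta)\Delta=\sum_t(Mx(t)-\Delta)\zeta^t$$

is therefore analytic in the unit disc, continuous on its closure, and of norm at most $2\Gamma$.

Put $a_j(\zeta)=\sum_sh_{js}\zeta^s$ and $d_j=M_{jj}(1-a_j)$. Equation (3) becomes $Y(\zeta)\sum_tx(t)\zeta^t=\Delta/(1-\zeta)$. Hence $Y$ is nonsingular on the closed disc, and

$$Y(\zeta)^{-1}=M^{-1}\big(I+(1-\zeta)\mathcal E(\zeta)\big). \tag{4}$$

In particular, $\log|\det Y|$ is harmonic.

Divide row $j$ by $(|a_j|^2+|d_j|^2)^{1/2}$, which is positive and $O(\Gamma)$. This changes $\log|\det Y|$ and $\frac12\log\Phi$ equally. Lemma 3 and (4) give

$$\big|\log|\det Y|-\tfrac12\log\Phi\big|\le Q:=Cm^{3/4+1/13}\log m\qquad(\tfrac12\le|\zeta|\le1). \tag{5}$$

*2) An entropy bound.* Let $\mu_\zeta(J)=W_J(\zeta)/\Phi(\zeta)$, and let $\nu(\zeta)$ be the mean of $|J|$ under $\mu_\zeta$. Fix a real $\zeta\in[\frac12,1)$. Write $\langle\cdot\rangle_\zeta$ for the Poisson average at $\zeta$ over points $\omega$ of the unit circle, and KL for relative entropy.

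We have $\beta_J(\omega)=1$. Subharmonicity gives $\langle\log|g_J(\omega)|\rangle_\zeta\ge\log|g_J(\zeta)|$. Expanding the relative entropy and applying (5), we obtain

$$\big\langle \mathrm{KL}(\mu_\zeta\|\mu_\omega)\big\rangle_\zeta+\sum_J\mu_\zeta(J)\log\frac1{\beta_J(\zeta)}\ \le\ \langle\log\Phi(\omega)\rangle_\zeta-\log\Phi(\zeta)\ \le\ 4Q. \tag{6}$$

Both terms on the left are nonnegative.

*3) The mean changes slowly.* Let $P_k=\mu_\omega(|J|=k)$, and let $u_k$ be the coefficient of $X^k$ in $\prod_j(|a_j|^2+|d_j|^2X)$. Then $k!P_k$ is proportional to $m^ku_k/\binom mk$, which is log-concave by Newton's inequalities.

Such a law has variance at most its mean (see also [16]). To check this, assume by continuity that all $a_j,d_j$ are nonzero. The ratio $R_k=(k+1)P_{k+1}/P_k$ is nonincreasing, so

$$E\,k(k-1)=E\,kR_k\le Ek\cdot ER_k=(Ek)^2 .$$

Exponential tilting preserves the log-concavity, so every tilt has variance at most $m$. Consequently $\log Ee^{s(k-Ek)}\le ms^2/2$ for real $s$. The variational inequality for relative entropy now gives

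$$(\nu(\zeta)-\nu(\omega))^2\le2m\,\mathrm{KL}(\mu_\zeta\|\mu_\omega).$$

By (6), $\langle(\nu(\zeta)-\nu(\omega))^2\rangle_\zeta\le8mQ$. The Poisson kernels at consecutive points $\zeta_s=1-2^{-s}$, $s\ge1$, differ by a factor of at most 3. The triangle inequality in $L^2$ therefore yields

$$|\nu(\zeta_{s+1})-\nu(\zeta_s)|\le C\sqrt{mQ}. \tag{7}$$

*4) The two ends.* We have $k_{j\sigma(j)}=1$ whenever $\sigma(j)>j$. By MacMahon's classical theorem, the number of such $j$ in a uniform permutation is distributed as the number of descents. Descents at positions $1,3,5,\dots$ are independent fair coins. Hence $\beta_J(\frac12)\le(5/8)^{\lfloor n/2\rfloor}$, and (6) gives

$$\nu(\zeta_1)\ge m-1-CQ .$$

Now take $L=\lceil\log_2(\Gamma m^{10})\rceil$. At $\zeta_L$, equation (4) gives $\|Y-M\|=O(m^{-10})$. An off-diagonal entry of row $j$ then shows that $a_j=1+O(m^{-7})$, so $d_j=O(m^{-7})$. Since $\beta_\emptyset\ge\frac12$, we get $W_J/W_\emptyset\le2(Cm^{-13})^{|J|}$. Thus $\nu(\zeta_L)\le1$.

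Summing (7) gives

$$m\le2+CQ+CL\sqrt{mQ}=O\big(m^{103/104}\sqrt{\log m}\big).$$

This is false for large $m$. ///

**Remarks**

1. Recursion (3) is a Jacobi or Gauss–Seidel iteration for $Mx=\Delta$, with any pairing of equations and unknowns and one linear filter per equation. Theorem 2 is thus also a lower bound for these iterations.
2. The theorem does not cover weights that vary with time, or rules that form quotas from reported prices. We do not claim that the exponent $1/13$ is sharp.

## 4. Decomposition with Rotating Price Setters

We now let the sets $S$ change, beginning with the nondegenerate case. Let $U_j$ be a matrix whose columns are an orthonormal basis of $V_j$. Put $P_j=U_jU_j^T$, and let $\theta$ be the least eigenvalue of $\sum_jP_j$. By (1), $0<\theta\le1$.

In each turn of Algorithm A, choose $j$ uniformly. Subdivision $j$ draws a set $S$ of size $\dim V_j$ with probability $(\det U_j[S])^2$, where $[S]$ selects rows. These probabilities sum to one by the Cauchy–Binet formula. They depend only on the subdivision's own basic activities.

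This is volume sampling, whose moment formulas are known [6, 11]. When the $V_j$ are lines, the quantity update is the doubly stochastic Gauss–Seidel method of [20] with normalized columns.

**Theorem 3.** Let $(P)$ be nondegenerate, and use this rule with all $\alpha_i=1/m$. Every set drawn makes its subdivision autonomous. Let $Z_t=\sum_j\|z_j-z_j^*\|^2+\|p-p^*\|^2$ after $t$ turns. There is $\rho>0$ such that the following holds for $0<\varepsilon<1$. If initially $z_j\in z_j^*+V_j$ for all $j$ and $Z_0\le\varepsilon\rho$, then with probability at least $1-\varepsilon$,

$$Z_t\le\frac{Z_0}{\varepsilon}\Big(1-\frac{\theta}{Nm}\Big)^t\qquad\text{for all }t .$$

**Proof.** Only admissible sets have positive probability. Fix $j$, write $\Pi r=U\gamma(r)$, and let $U^l$ be $U$ with column $l$ replaced by $r$. Cramer's rule gives $\gamma_l(r)=\det U^l[S]/\det U[S]$. By Cauchy–Binet,

$$E\gamma_l(r)=\det(U^TU^l)=(U^Tr)_l,\qquad E\gamma_l(r)^2\le\det\big((U^l)^TU^l\big)\le\|r\|^2 .$$

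Thus $E\Pi=P_j$ and $E\|\Pi r\|^2\le\dim V_j\,\|r\|^2$. Given $\delta$, choose the first column of $U$ along $P_j\delta$. Then $(\Pi^T\delta)_i=\|P_j\delta\|\gamma_1(e_i)$, so $E\|\Pi^T\delta\|^2\le m\|P_j\delta\|^2$.

Choose $\rho$ so that Lemma 1 applies to all admissible sets whenever $Z_t\le\rho$. With $y_j,\delta$ as before and $r=\sum_jy_j$, a turn is

$$y_j\leftarrow y_j-\Pi r/m,\qquad \delta\leftarrow\delta-\Pi^T\delta/m .$$

It keeps $y_j$ in $V_j$. We have $\sum_jy_j^TP_jr=\|r\|^2$ and $\sum_j\dim V_j=m$. So in this linear process, the expected decrease of $Z_t$ is at least

$$\frac1{Nm}\Big(\|r\|^2+\sum_j\|P_j\delta\|^2\Big)\ge\frac{\theta}{Nm}Z_t .$$

The last inequality holds because $\sqrt\theta$ is the least singular value of the square matrix $[U_1\cdots U_N]$.

Hence $Z_t(1-\theta/(Nm))^{-t}$ is a nonnegative supermartingale. With probability at least $1-\varepsilon$ it never exceeds $Z_0/\varepsilon\le\rho$. On that event the algorithm coincides with the linear process. ///

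The initial condition holds after a small change of $b$ or $c$. On the network of Theorem 2 we have $\theta\ge1/(9m^4)$, so the bound is halved every $O(m^6)$ turns. Rotation is therefore superpolynomially better there than every fixed scheme of Section 3.

Theorems 1 and 3 use the optimal basis. Our last procedure needs neither that basis nor nondegeneracy. Each quota becomes a floor or a ceiling, and a subdivision reports a new price only where its bound binds. Every report thus solves $(MS)$ for some $S$.

We assume that each subdivision has artificial activities that buy or dispose of any good at unit cost $K>0$, and that its other activities are bounded. The artificial activities count as part of $(P)$. If the program without them is feasible and $K$ is large enough, they vanish at the optimum.

**Algorithm B**

**Step 0** (Initialization). Set $z_j=0$, $p=0$ and $k=1$. Give each subdivision an account $\chi_j=0\in\mathbb R^m$.

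**Step 1** (Iteration $k$). Put $q_j=z_j+(b-\sum_lz_l)/N$. Each subdivision minimizes $c_jx_j-p^TA_jx_j$ under its own constraints and

$$(A_jx_j)_i\ge q_{ji}\ \text{ if }\chi_{ji}\le0,\qquad (A_jx_j)_i\le q_{ji}\ \text{ if }\chi_{ji}>0 .$$

It reports the trade $\hat z_j$ of a basic optimal solution. It also reports $\pi_j$, which is $p$ plus the multipliers of these bounds (nonnegative for floors, nonpositive for ceilings).

**Step 2.** Add $(\hat z_j-q_j)+(\pi_j-p)$ to $\chi_j$. Let $z_j$ be the average of all trades reported so far by $j$, and let $p$ be the average of all price vectors reported so far. Increase $k$ and return to Step 1.

The account balances quantity corrections against price corrections, in the manner of Blackwell's approachability rule [7].

**Theorem 4.** Under these assumptions, the recorded trades and prices of Algorithm B converge to optimal trades and optimal prices of $(P)$.

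**Proof.** Stack the subdivisions' vectors in $\mathbb R^{Nm}$, and identify $p$ with $(p,\dots,p)$. Let $f(z)$ be the least total cost of the trades $z$. This is a finite convex function, and reports satisfy $\pi\in\partial f(\hat z)$. All prices stay in $[-K,K]$, so every subproblem is solvable.

Let $\mathcal L=\{z:\sum_jz_j=0\}$, and let $\mathcal P$ be the orthogonal projection on $\mathcal L\times\mathcal L^\perp$. In iteration $k$ write $w_k=(q,p)$, $u_k=\hat z-q$ and $v_k=\pi-p$, and let $\chi_k$ be the account before its update. Then

$$w_{k+1}=w_k+\mathcal P(u_k,v_k)/k,\qquad u_k^Tv_k=0 .$$

For any optimal $w^*=(z^*,p^*)$ we have $(q-z^*)^T(p-p^*)=0$. Monotonicity of $\partial f$ gives

$$D_k:=v_k^T(q-z^*)+u_k^T(p-p^*)=(\hat z-z^*)^T(\pi-p^*)\ge0. \tag{8}$$

*1) Distances converge.* Put $R_k=1+\max_{l\le k}\|w_l-w^*\|$. Basic solutions grow at most linearly with $q$, so $u_k,v_k=O(R_k)$. An account entry never receives an increment of its own sign, so $\chi_{k+1}=O(R_k)$ as well.

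Define $\tilde w_k=w_k-\mathcal P(\chi_k,\chi_k)/k$. Since $\chi_{k+1}=\chi_k+u_k+v_k$,

$$\tilde w_{k+1}=\tilde w_k-\mathcal P(v_k,u_k)/k+O(R_k/k^2).$$

This is a perturbed saddle point step of the Arrow–Hurwicz type [3]. By (8),

$$\|\tilde w_{k+1}-w^*\|^2\le\|\tilde w_k-w^*\|^2-2D_k/k+CR_k^2/k^2 .$$

Summing gives $R_k^2\le C+C\sum_{l<k}R_l^2/l^2$, so $R_k$ is bounded by Gronwall's inequality. It follows that $\sum_kD_k/k<\infty$, and that $\|w_k-w^*\|$ converges for every optimal $w^*$.

*2) Some limit point is optimal.* Take $w^*$ from a strictly complementary optimal pair of $(P)$, with activities $x^*$. Every solvable LP has such a pair.

For each $H$, choose $H$ consecutive iterations, beginning after $H^2$, over which $\sum D_k\le1/H$. This is possible because $\sum D_k/k<\infty$. Within such a window $w_k$ varies by $O(1/H)$. Along a subsequence of windows, $w_k$ tends to some $w^\circ=(q^\circ,p^\circ)$, and the mean reports tend to $(\bar z,\bar\pi)=w^\circ+(\bar u,\bar v)$.

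The accounts are bounded, so $\bar v=-\bar u$. Averaging (8) gives $\bar v^T(q^\circ-z^*)+\bar u^T(p^\circ-p^*)=0$. Therefore

$$(\bar z-z^*)^T(\bar\pi-p^*)=-\|\bar u\|^2. \tag{9}$$

With $f^c$ the convex conjugate of $f$, we can also write

$$D_k=\big[f(\hat z)-f(z^*)-p^{*T}(\hat z-z^*)\big]+\big[f^c(\pi)-f^c(p^*)-z^{*T}(\pi-p^*)\big].$$

Both brackets are nonnegative closed convex functions. They therefore vanish at $\bar z$ and $\bar\pi$, which means that $p^*\in\partial f(\bar z)$ and $\bar\pi\in\partial f(z^*)$.

By the first relation and strict complementarity, a cheapest plan $\bar x$ for $\bar z$ uses only activities used by $x^*$. By the second, $x^*$ is optimal for the subdivisions at the prices $\bar\pi$, so these activities have zero reduced cost there. Hence $\bar x$ is optimal at $\bar\pi$ as well, that is, $\bar\pi\in\partial f(\bar z)$.

Monotonicity and (9) now give $\bar u=0$. So $w^\circ=(\bar z,\bar\pi)$ is optimal. Applying 1) with $w^*=w^\circ$ shows that $w_k\to w^\circ$.

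*3) The recorded trades.* After iteration $k$, the vector $z-q$ is the mean of the $\mathcal L^\perp$ components of $u_1,\dots,u_k$. Up to $O(1/k)$, this is minus the corresponding mean for $v_1,\dots,v_k$. The latter mean equals $p_{k+1}-\frac1k\sum_{l\le k}p_l$, which tends to zero. Thus $z\to q^\circ$. ///

**Remarks**

1. In Algorithm B each subdivision solves one LP per iteration and stores two numbers per good. No proposals or cuts accumulate.
2. Theorem 4 concerns the averages and gives no rate. Individual reports need not converge.

## 5. Illustrative Example

Each of two subdivisions earns one unit of outside revenue while turning two units of the other's product into one unit of its own. One unit of each product is in stock:

$$\text{minimize }-x_1-x_2\quad\text{subject to }\ x_1-2x_2=-1,\quad -2x_1+x_2=-1,\quad 0\le x_1,x_2\le2 .$$

The optimum is $x^*=(1,1)$ and $p^*=(1,1)$. The spaces $V_1$ and $V_2$ are spanned by $(1,-2)$ and $(-2,1)$.

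Suppose each producer sets the price of its own product, as in the subproblem of [2]. Both subdivisions are autonomous. But the price errors obey $\delta_1\leftarrow(1-\alpha_1)\delta_1+2\alpha_1\delta_2$, and symmetrically for $\delta_2$. Positive errors grow for every choice of factors.

The shares in Lemma 2 are $s_1=4/3$ and $s_2=-1/3$. So subdivision 1 should set the price of good 2, and each good is priced by its consumer. Table 1 compares the two assignments with $\alpha_1=\alpha_2=1$ and subdivision 1 moving first.

**Table 1. Price errors relative to a common initial error**

| Sweep | Producers set prices | Consumers set prices |
|---|---|---|
| 0 | (1, 1) | (1, 1) |
| 1 | (2, 4) | (1/4, 1/2) |
| 2 | (8, 16) | (1/16, 1/8) |
| 3 | (32, 64) | (1/64, 1/32) |

Under the rule of Theorem 3, each subdivision prices its input with probability $4/5$ and its output with probability $1/5$. Here $\theta=1/5$, and the guaranteed factor per turn is $0.95$.

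## 6. Conclusion

Ahn and Rhee [2] proposed flexible information patterns as a route to autonomy, and rotation of the center's role as a route to removing the master. For nondegenerate linear programs, flexibility always yields an autonomous and locally stable exchange. Under stationary averaging, however, every fixed choice of price setters can be superpolynomially slow, while rotation is polynomial in the size and conditioning. With bounded activities and artificial supply and disposal, switching between floors and ceilings also gives global convergence.

Two questions remain open: the best exponent in Theorem 2, and whether a single rule can combine the global convergence of Theorem 4 with the rate of Theorem 3.

## Appendix

**Proof of Lemma 3.** Let $M$ have independent $N(0,1/m)$ entries. We use three standard facts (see [10]).

- An $L$-Lipschitz function $F$ of independent standard normals satisfies $\log Ee^{s(F-EF)}\le s^2L^2/2$.
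- An $m\times m$ matrix of independent centered normals with variances at most $1/m$ has norm at most $C$, except with probability $O(e^{-m})$.
- With probability tending to one, $\|M\|\le3$ and $\|M^{-1}\|\le m^2$.

The bound on the entries holds with probability $1-O(m^{-1/2})$, by a union bound.

As in the analysis of permanent estimators [13], we regularize the determinant. In terms of the singular values $\sigma_1\ge\dots\ge\sigma_m$ of $Y$, put

$$F_\eta=\tfrac12\sum_i\log(\sigma_i^2+\eta^2),\qquad \Psi=F_{2\eta}-F_\eta,\qquad \eta=m^{-1/4}.$$

Then $F_0=\log|\det Y|$ and $0\le\Psi\le m$. Comparing terms separately for $\sigma_i\ge\eta$ and $\sigma_i<\eta$ gives

$$0\le F_\eta-F_0\le C\big(1+\log_+\|Y^{-1}\|\big)\Psi. \tag{10}$$

Both $F_\eta$ and $F_{2\eta}$ are $\sqrt m/\eta$-Lipschitz in the Frobenius norm of $Y$. They are therefore $1/\eta$-Lipschitz in the underlying standard normals.

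*1) Distances.* Fix all parameters, at first with every $a_j\ne0$. Let $X=M(\zeta)+\operatorname{diag}(d_j/a_j)$. Since $1/a_j=\bar a_j+(d_j/a_j)\bar d_j$,

$$Y^{-1}=X^{-1}\big(\operatorname{diag}(\bar a)-M(\zeta)\operatorname{diag}(\bar d)\big)+\operatorname{diag}(\bar d).$$

Hence

$$\sigma_i(Y^{-1})\le1+(1+\|M(\zeta)\|)\,\sigma_i(X^{-1}). \tag{11}$$

Let $\ell$ be the distance from a row of $X$ to a fixed complex subspace of codimension at least $k$. Then $m\ell^2$ is a nonnegative quadratic function of $m$ real standard normals. Its matrix $A$ satisfies $0\preceq A\preceq I$ and $\operatorname{tr}A\ge k/4$, because $\frac12\le|\zeta|\le1$. For $s\ge0$ it follows that

$$Ee^{-sm\ell^2}\le\det(I+2sA)^{-1/2}\le(1+2s)^{-k/8}. \tag{12}$$

We also use the negative second moment identity [21]. For a matrix of full row rank it states that $\sum_i\sigma_i^{-2}=\sum_i\ell_i^{-2}$, where $\ell_i$ is the distance from row $i$ to the span of the others.

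*2) Small singular values.* Delete $k=\lceil m\eta\rceil\ge16$ rows of $X$. Integrating (12) over $s$ gives $E\ell_i^{-2}\le8m/k$ for each remaining row. By the identity and interlacing,

$$E\sum_{i>k}\sigma_i(X^{-1})^2\le8m^2/k .$$

Also $\Psi\le k+\frac32\eta^2\sum_{i>k}\sigma_i(Y^{-1})^2$. Apply (11), bounding the real and imaginary parts of $M(\zeta)$ by the second standard fact. This gives

$$E\Psi\le Cm^{3/4}. \tag{13}$$

With no rows deleted, use (12) with $k=1$. Markov's inequality gives $\Pr(\|X^{-1}\|>u)\le e\,m^{5/4}u^{-1/4}$. Thus $E\log_+(\|X^{-1}\|/m^9)=O(1/m)$. Moreover $\|M(\zeta)\|\le\|M\|_F$ and $E\log_+(\|M\|_F/m)\le1/m$. By (11),

$$\log_+\|Y^{-1}\|\le11\log m+\xi,\qquad \xi\ge0,\quad E\xi=O(1/m).$$

Together with (10), (13) and $\Psi\le m$, this gives $E(F_\eta-F_0)\le Cm^{3/4}\log m$.

*3) The mean.* Since $\Phi=Ee^{2F_0}$, Jensen's inequality and the first standard fact give

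$$2EF_0\le\log\Phi\le\log Ee^{2F_\eta}\le2EF_\eta+2/\eta^2 .$$

Therefore

$$\big|EF_\eta-\tfrac12\log\Phi\big|\le Cm^{3/4}\log m. \tag{14}$$

By continuity, (13) and (14) also hold when some $a_j$ vanish.

*4) Uniformity.* For fixed parameters, $F_\eta$ and $F_{2\eta}$ lie within $m^{3/4}\log m$ of their means, except with probability at most $4\exp(-\frac12m\log^2m)$.

Take a net of mesh $m^{-3}$ in $\zeta$ and in each pair $(a_j,d_j)$. Together with all pairings and orders, it has $\exp(O(m\log m))$ members. With probability tending to one, the deviation bounds hold on all of them. When $\|M\|\le3$, passing to the nearest net point changes both functions by $o(1)$, and it changes their means by $o(1)$.

Hence some $M$ satisfies the three stated bounds and, for all parameters simultaneously,

$$\big|F_\eta-\tfrac12\log\Phi\big|+\Psi\le Cm^{3/4}\log m .$$

The lemma follows from (10). ///
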